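# Optimal constants, batch sizes and smoothing parameters for adaptive smoothing methods in nonsmooth convex stochastic composite optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang and Zhang proved an $O(\ln N/N)$ error bound for $N$ iterations of an adaptive smoothing mini-batch method. Their smoothing functions are $\kappa$-Lipschitz in the smoothing parameter $\mu$ and have $L/\mu$-Lipschitz gradients. We determine how far this bound can be improved, including the leading constant. We assume that the dimension is unrestricted, that the smoothing functions can be queried on the whole space, and that a bound $R$ on the initial distance to a solution is known. For gradient variance at most $\sigma^2>0$ and batch size $m$, the minimax error is asymptotic to $\frac{3\sqrt3}{2}R\sqrt{\kappa L}/N$ if and only if $m/N\to\infty$. It is asymptotic to $\sigma R/\sqrt{mN}$ if and only if $m/N\to0$. The lower bounds cover randomized methods that choose $\mu$ from the data. At the batch size of Wang and Zhang, the minimax error is asymptotic to $2R\sqrt{\kappa L\ln N}/N$. When $m/N\to\infty$, smoothing parameters proportional to $(Nk)^{-1/2}$ are optimal and are strictly better than every fixed parameter. In the same regime, the suitably tuned rule $\mu_k=c\mu_0/(k+c)$ is optimal among predetermined sequences that do not depend on $N$, when the stepsizes may depend on $N$.

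## 1 Introduction

The subject of this paper is the convex composite problem

$$\psi^*:=\min_{x\in X}\{\psi(x):=f(x)+h(x)\}.\tag{1}$$

The set $X\subseteq\mathbb R^n$ is closed and convex, the functions $f,h:\mathbb R^n\to\mathbb R$ are convex, and $\nabla f$ is $L_f$-Lipschitz. A starting point $y_0\in X$ is given, and some solution $x^*$ satisfies $\|y_0-x^*\|\le R$. The function $h$ need not be differentiable. It is accessed through a smoothing function $\tilde h_\mu$ with constants $\kappa$ and $L$ (Definition 1), and we write $\tilde\psi_\mu=f+\tilde h_\mu$.

Nesterov [2] obtained the rate $O(1/N)$ for functions with a max structure by fixing $\mu$ and applying an accelerated gradient method. Beck and Teboulle [3] extended this approach to general smoothable functions. In our notation, their argument gives the error $(4+o(1))R\sqrt{\kappa L}/N$. Boţ and Hendrich [4] and Tran-Dinh [5] let $\mu_k$ decrease like $1/k$. For the general smoothing functions of Bian and Chen [6], Wu and Bian [7] proved the rate $o(\ln^sk/k)$ with $s\in(1/2,1]$.

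In the stochastic setting, Jalilzadeh et al. [8] combined smoothing with growing batches. The AdaSMSAG method of Wang and Zhang [1] uses

$$\mu_k=\frac{c\mu_0}{k+c},\qquad m=\left\lceil\frac{\sigma^2N}{4\kappa L\ln(N+c)}\right\rceil\tag{2}$$

and has expected error $O(\ln(N+c)/N)$. The same authors later reached accuracy $\epsilon$ with $O(1/\epsilon)$ iterations and $O(1/\epsilon^2)$ samples [9]. These orders agree with the classical lower bounds for linear operator and bilinear problems [11, 12] and for stochastic problems [10]. They do not tell us whether varying $\mu$ improves the worst case, or how it should be varied.

Such questions require sharp constants. For smooth convex minimization, the method of Kim and Fessler [13] matches the lower bound of Drori [14]. The OptISTA method [15] is exactly optimal when a proximable term is added. Applying OptISTA with the best fixed $\mu$ gives the error $(2\sqrt2+o(1))R\sqrt{\kappa L}/N$. This is the smallest constant that we know how to obtain from earlier work under Definition 1. More recent sharp results concern first-order queries to a single inexactly smooth function [16] and unaccelerated stochastic gradient descent [17, 18]. They do not treat an oracle whose smoothing parameter is chosen by the method.

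We find the optimal constants for this oracle. When $\sigma^2N/m\to0$, the best worst-case error is $(C+o(1))R\sqrt{\kappa L}/N$, with $C$ as follows.

| Admissible smoothing parameters | Best constant $C$ | Attained by |
|---|---|---|
| arbitrary, even random and data-dependent | $C_0:=3\sqrt3/2\approx2.598$ | $\mu_k\propto(Nk)^{-1/2}$ |
| one predetermined sequence for all $N$ | $C_1\approx2.811$ | $\mu_k=c\mu_0/(k+c)$ |
| one predetermined value for each $N$ | $2\sqrt2\approx2.828$ | $\mu_k\propto1/N$ |

In every row the stepsizes may depend on $N$. For $\sigma>0$ we also prove that $C_0$ is attainable exactly when $m/N\to\infty$, and that the sample-optimal error $(1+o(1))\sigma R/\sqrt{mN}$ is attainable exactly when $m/N\to0$. Thus no batch size is asymptotically optimal for both iterations and samples. At the batch size in (2), the factor $\ln N$ of [1] can be reduced to $\sqrt{\ln N}$ and no further. We do not determine the constant when $m$ is proportional to $N$.

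Our method is a version of OptISTA with variable smoothness constants and stochastic gradients. Its analysis uses a representation of the iterates in the spirit of Zamani and Glineur [19]. The lower bounds build on smoothed maxima of coordinates [14, 20], randomly hidden directions with a radial term [21, 22], and oracles that reveal a direction with small probability [23, 24]. The main new ingredient is a single smoothing function that is hard for all values of $\mu$ at once, with no loss in the leading constant.

Gradients are supplied by a stochastic first-order oracle ($\mathcal{SFO}$), which draws a fresh independent $\xi$ at each call.

**Assumption 1.** For all $x\in\mathbb R^n$ and $\mu\in(0,\bar\mu]$, the answer $G(x,\mu,\xi)$ satisfies

$$E[G(x,\mu,\xi)]=\nabla\tilde\psi_\mu(x),\qquad E\|G(x,\mu,\xi)-\nabla\tilde\psi_\mu(x)\|^2\le\sigma^2.$$

Section 2 fixes the model. Section 3 presents the method, and Section 4 constructs the hard instances. Section 5 combines the two to prove the main theorems.

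We write $\|\cdot\|$ for the Euclidean norm, $\Pi_X$ for the projection onto $X$, $x^{(i)}$ for the $i$-th coordinate of $x$, and $[t]_+=\max\{t,0\}$. In all limits $N\to\infty$, the batch size $m$ may depend on $N$, and the constants $\kappa,L,R,\bar\mu>0$ and $L_f,\sigma\ge0$ are fixed.

## 2 Preliminaries

**Definition 1.** A family $\tilde h_\mu:\mathbb R^n\to\mathbb R$, $\mu\in(0,\bar\mu]$, is a *smoothing function* of $h$ if:

- (i) $\tilde h_\mu(z)\to h(x)$ as $z\to x$ and $\mu\downarrow0$;
- (ii) each $\tilde h_\mu$ is convex;
- (iii) $|\tilde h_\mu(x)-\tilde h_\nu(x)|\le\kappa|\mu-\nu|$ for all $x,\mu,\nu$;
- (iv) each $\tilde h_\mu$ is differentiable and $\nabla\tilde h_\mu$ is $L/\mu$-Lipschitz.

These are the conditions of [1, Definition 1], imposed on $\mathbb R^n$ rather than only on $X$. Our upper bounds need this, because the method may query points outside $X$. Our lower bounds use $X=\mathbb R^n$, where the two definitions coincide.

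Put $\Phi_\mu=\tilde\psi_\mu+\kappa\mu$. Conditions (i) and (iii) give

$$\psi\le\Phi_\nu\le\Phi_\mu\le\psi+2\kappa\mu,\qquad 0<\nu\le\mu\le\bar\mu.\tag{3}$$

**Example 1.** Let $h(x)=E[\langle a,x\rangle+b]_+$ with $a$ and $b$ square integrable. The function $E[\mu\ln(1+e^{(\langle a,x\rangle+b)/\mu})]$, used in [1] for the conditional value-at-risk, satisfies Definition 1 with $\kappa=\ln2$ and $L=E\|a\|^2/4$. It is nondecreasing in $\mu$, so subtracting $\mu(\ln2)/2$ halves $\kappa$ without changing any gradient.

**Definition 2.** A *method* knows $n,X,y_0,N,m$ and the six constants above. At iteration $k=1,\dots,N$ it selects $(x_k,\mu_k)$ as a measurable function of its random seed and all earlier answers. It then receives $m$ answers of the $\mathcal{SFO}$ at this pair. Finally it outputs $\hat y\in X$. The *minimax error* is

$$\mathcal E(N,m)=\inf_{\text{methods}}\ \sup\ E[\psi(\hat y)-\psi^*].$$

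The supremum runs over all dimensions, all problems (1), all smoothing functions and all oracles satisfying Assumption 1. For a deterministic sequence $\boldsymbol\mu=(\mu_k)$ in $(0,\bar\mu]$, we write $\mathcal E(N,m;\boldsymbol\mu)$ when the method must use these smoothing parameters.

We will use the Moreau envelope of a convex $\Gamma$-Lipschitz function $P$,

$$\operatorname{env}_\mu P(x)=\min_u\Big\{P(u)+\frac L{2\mu}\|u-x\|^2\Big\}=\max_{\|g\|\le\Gamma}\Big\{\langle g,x\rangle-P^*(g)-\frac\mu{2L}\|g\|^2\Big\},\tag{4}$$

where $P^*$ is the conjugate of $P$. The envelope is convex. Its gradient is $\frac L\mu(x-u)$, where $u$ is the minimizer in (4), called the proximal point. This gradient is $L/\mu$-Lipschitz and has norm at most $\Gamma$; see [25, Section 6.7]. At $\mu=0$ the last expression in (4) equals $P(x)$.

The following observation is immediate from (4).

**(O)** If $P\ge Q$, and $P=Q$ at the proximal point of $Q$ for $x$, then the two envelopes have the same value and gradient at $x$.

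## 3 An optimized smoothing mini-batch stochastic gradient method

**Algorithm 1.** The inputs are $\bar\mu\ge\mu_1\ge\dots\ge\mu_N>0$ and $b_1,\dots,b_N>0$. Set $b_0=A_0=0$ and, for $1\le k\le N$,

$$a_k=\sqrt{b_{k-1}+b_k},\qquad A_k=A_{k-1}+a_k,\qquad\gamma_k=\frac{b_k+a_k(A_N-A_k)}{A_N}.$$

Set $a_{N+1}=0$, $A_{N+1}=A_N$ and $x_1=z_0=y_0$. For $k=1,\dots,N$:

1. Let $G_k$ be the average of $m$ answers of the $\mathcal{SFO}$ at $(x_k,\mu_k)$.
2. Set $y_k=\Pi_X(y_{k-1}-\gamma_kG_k)$ and $t_k=(y_{k-1}-y_k)/\gamma_k$.
3. Set $z_k=z_{k-1}-a_kt_k$ and $x_{k+1}=(A_kx_k-b_kt_k+a_{k+1}z_k)/A_{k+1}$.

The output is $y_N$.

For the analysis, put $d_k=t_k-G_k$, $t_{N+1}=0$ and $D_k^2=\|z_k-x^*\|^2/2$.

**Lemma 1.** We have $x_{N+1}=y_N$. Moreover, $\langle d_k,t_{k+1}\rangle\ge0$ and $\langle d_k,z_k-x^*\rangle\ge0$ for $1\le k\le N$.

*Proof.* Summing Step 3 gives

$$A_Nx_{N+1}=\sum_{k=1}^N(a_kz_{k-1}-b_kt_k)=A_Ny_0-\sum_{k=1}^N\big(b_k+a_k(A_N-A_k)\big)t_k=A_Ny_N.$$

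Since $\gamma_kd_k=(y_{k-1}-\gamma_kG_k)-y_k$, the projection in Step 2 yields

$$\langle d_k,y_k-y\rangle\ge0\quad\text{for all }y\in X.\tag{5}$$

Taking $y=y_{k+1}$ proves the first inequality for $k<N$. It is trivial for $k=N$.

Let $\lambda_0=1$ and $\lambda_k=a_k/\gamma_k=A_N/(A_N-A_k+b_k/a_k)$. Because $0<b_k\le a_k^2$, we have $A_k-b_k/a_k\in[A_{k-1},A_k)$. Hence $\lambda_0\le\lambda_1\le\dots\le\lambda_N$. Furthermore,

$$z_k-y_k=\sum_{i=1}^k(\lambda_i-1)(y_i-y_{i-1})=\sum_{i=1}^k(\lambda_i-\lambda_{i-1})(y_k-y_{i-1}).$$

The second inequality now follows from (5) with $y=y_0,\dots,y_{k-1}$ and $y=x^*$. ∎

**Lemma 2.** For every vector $G_{N+1}$,

$$\sum_{k=1}^N\Big[a_k\langle G_k,z_{k-1}-x^*\rangle-b_k\langle G_{k+1},t_k\rangle-\frac{b_k}2\|G_{k+1}-G_k\|^2\Big]\le\frac{R^2}2.$$

*Proof.* Put $d_{N+1}=-G_{N+1}$ and $\Delta_k=\|G_k\|^2-\|d_k\|^2$, so that $\Delta_{N+1}=0$. By Lemma 1,

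$$a_k\langle G_k,z_{k-1}-x^*\rangle\le a_k\langle t_k,z_k-x^*\rangle+a_k^2\langle G_k,t_k\rangle=D_{k-1}^2-D_k^2+\frac{a_k^2}2\Delta_k.$$

The definition of $a_k$ gives $\sum_{k=1}^Na_k^2\Delta_k=\sum_{k=1}^Nb_k(\Delta_k+\Delta_{k+1})$. Expanding the squares and using Lemma 1 again, we find

$$\Delta_k+\Delta_{k+1}-2\langle G_{k+1},t_k\rangle-\|G_{k+1}-G_k\|^2=-\|d_{k+1}-d_k\|^2-2\langle d_k,t_{k+1}\rangle\le0.$$

The sum in the statement is therefore at most $D_0^2\le R^2/2$. ∎

**Proposition 1.** Let $\rho\in(0,1)$, and suppose that

$$\rho L_f\mu_1\le(1-\rho)L\qquad\text{and}\qquad Lb_k\le\rho^2\mu_kA_k\quad(1\le k\le N).\tag{6}$$

Then

$$A_N\,E[\psi(y_N)-\psi^*]\le\frac{R^2}2+2\kappa\sum_{k=1}^Na_k\mu_k+\frac{\sigma^2}{(1-\rho)m}\sum_{k=1}^Nb_k.\tag{7}$$

If $L_f=\sigma=0$, one may take $\rho=1$ and omit the last term.

*Proof.* Put $\mu_{N+1}=\mu_N$, $V_k=\Phi_{\mu_k}(x_k)$, $g_k=\nabla\Phi_{\mu_k}(x_k)$ and $L_k=L_f+L/\mu_k$. Condition (6) implies $L_k\le L/(\rho\mu_k)$, and hence $A_k/L_k\ge b_k/\rho$.

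Convexity, (3) and smoothness give, for every $u$,

$$V_{k+1}+\langle g_{k+1},u-x_{k+1}\rangle\le\Phi_{\mu_{k+1}}(u)\le\Phi_{\mu_k}(u)\le V_k+\langle g_k,u-x_k\rangle+\frac{L_k}2\|u-x_k\|^2.$$

With $u=x_k+(g_{k+1}-g_k)/L_k$, this becomes

$$V_{k+1}-V_k\le\langle g_{k+1},x_{k+1}-x_k\rangle-\frac1{2L_k}\|g_{k+1}-g_k\|^2.$$

Convexity and (3) also give

$$V_k-\psi^*\le\langle g_k,x_k-x^*\rangle+2\kappa\mu_k.$$

Multiply these two inequalities by $A_k$ and $a_k$, respectively, and sum over $k\le N$. The left side is $A_N(V_{N+1}-\psi^*)$, and $V_{N+1}\ge\psi(y_N)$ by Lemma 1 and (3). By Step 3, the vector paired with $g_{k+1}$ is $a_{k+1}(z_k-x^*)-b_kt_k$. Therefore

$$A_N(\psi(y_N)-\psi^*)\le\sum_{k=1}^N\Big[a_k\langle g_k,z_{k-1}-x^*\rangle-b_k\langle g_{k+1},t_k\rangle-\frac{b_k}{2\rho}\|g_{k+1}-g_k\|^2+2\kappa a_k\mu_k\Big].$$

Set $G_{N+1}=g_{N+1}$. If $\sigma=0$, Lemma 2 finishes the proof.

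In general, all these vectors are square integrable, by induction on $k$. Given the past, $G_k-g_k$ has mean zero and second moment at most $\sigma^2/m$. Replacing $g$ by $G$ in the two inner products thus leaves their expectations unchanged. Also,

$$E\|G_{k+1}-G_k\|^2\le E\|g_{k+1}-G_k\|^2+\frac{\sigma^2}m\le\frac1\rho E\|g_{k+1}-g_k\|^2+\frac{2\sigma^2}{(1-\rho)m}.$$

Taking expectations and applying Lemma 2 proves (7). ∎

**Corollary 1.** Let $\rho$ be as in Proposition 1, let $j\in\{1,\dots,N\}$, and set

$$S^2=\frac{3\kappa L}{\rho^2j}+\frac{\sigma^2}{(1-\rho)m},\quad\alpha=\frac R{S\sqrt{Nj}},\quad b_k=\frac{\alpha^2}2\min\{k,j\},\quad\mu_k=\frac{3L\alpha}{4\rho^2\sqrt{\min\{k,j\}}}.$$

The second term of $S^2$ is omitted when $\sigma=0$. If $\mu_1\le\bar\mu$ and $\rho L_f\mu_1\le(1-\rho)L$, then

$$E[\psi(y_N)-\psi^*]\le\frac{RS\sqrt N}{N-j/3}.\tag{8}$$

For fixed $\rho<1$, both conditions hold for all large $N$.

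*Proof.* For $k\le j$ we have $a_k=\alpha\sqrt{k-1/2}$, so concavity of the square root gives $A_k\ge\frac23\alpha k^{3/2}$. For $k>j$ we have $a_k=\alpha\sqrt j$. Hence (6) holds and $A_N\ge\alpha\sqrt j\,(N-j/3)$.

Since $a_k\mu_k\le3L\alpha^2/(4\rho^2)$ and $b_k\le\alpha^2j/2$, the right side of (7) is at most $(R^2+\alpha^2NjS^2)/2=R^2$. This proves (8). The last claim follows from $\mu_1\le\frac R{4\rho}\sqrt{3L/(\kappa N)}$. ∎

## 4 Worst-case smoothing functions

In this section $X=\mathbb R^n$, $y_0=0$ and $f=0$. Choose levels $w_1>\dots>w_M>0$, lengths $r_1,\dots,r_M>0$, and constants $K,\Gamma>0$ and $\vartheta>1$ such that

$$\sum_{k=1}^Mr_k^2\le R^2,\qquad\frac{w_k}{r_k}\le\Gamma,\qquad K+\frac{\vartheta^2\Gamma^2}{2L}\le2\kappa.\tag{9}$$

Let $\delta>0$, and let $I=(i_1,\dots,i_M)$ be a list of distinct coordinates. For $\mu\ge0$ define

$$v_k(\mu)=[w_k-K\mu]_+,\qquad s_k(x)=1-\frac{x^{(i_k)}+\delta}{r_k},$$

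$$\pi_{k,\mu}(x)=\max\{0,\ v_k(\mu)s_k(x),\ w_ks_k(x)-K\mu\},$$

$$P^k_\mu(x)=\max\{\vartheta\Gamma(\|x\|-R),\ \pi_{1,\mu}(x),\dots,\pi_{k,\mu}(x)\}.$$

The instance is

$$h=P_0^M,\qquad\tilde h_\mu=\kappa\mu+\operatorname{env}_\mu P_\mu^M.\tag{10}$$

We will take $K$ close to $2\kappa$. Almost all of the variation allowed by Definition 1(iii) is then spent on flattening the pieces. A proximal step lowers the $k$-th piece by at most about $\mu v_k(\mu)^2/(Lr_k^2)$, and

$$\max_{\mu\ge0}\mu v_k(\mu)^2=\frac{4w_k^3}{27K}.\tag{11}$$

If consecutive levels are further apart than this decrease, no choice of $\mu$ reveals two new coordinates at once.

**Lemma 3.** The family (10) is a smoothing function of $h$, and $\|\nabla\tilde h_\mu\|\le\vartheta\Gamma$. The minimum of $h$ is $0$, and it is attained within distance $R$ of the origin.

*Proof.* Each $P_\mu^M$ is convex and $\vartheta\Gamma$-Lipschitz. This gives (ii), (iv) and the gradient bound.

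The function $\pi_{k,\mu}$ vanishes where $s_k\le0$, and it equals $[w_ks_k-K\mu\min\{s_k,1\}]_+$ elsewhere. Thus $0\le P_\nu^M-P_\mu^M\le K(\mu-\nu)$ for $0\le\nu\le\mu$. By (4) and (9),

$$0\le\operatorname{env}_\nu P_\nu^M-\operatorname{env}_\mu P_\mu^M\le\Big(K+\frac{\vartheta^2\Gamma^2}{2L}\Big)(\mu-\nu)\le2\kappa(\mu-\nu).$$

This proves (iii), and the case $\nu=0$ proves (i).

Finally, $h\ge0$. It vanishes at the point whose $i_k$-th coordinate is $r_k$ for each $k$ and whose other coordinates are zero. ∎

Put

$$B=\frac{w_1+\vartheta\Gamma R}{(\vartheta-1)\Gamma}+\frac{\vartheta\Gamma\bar\mu}L,$$

which does not depend on $n$, $\delta$ or $I$. Call $x$ *$k$-blind* if either $\|x\|>B$, or $|x^{(i_l)}|\le\delta$ for all $l\ge k$.

**Lemma 4.**

(a) If $\|x\|>B$, then $\tilde h_\mu(x)$ and $\nabla\tilde h_\mu(x)$ do not depend on $I$. Every $M$-blind point satisfies $h(x)\ge w_M-2\Gamma\delta$.

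(b) Let $k<M$, let $x$ be $k$-blind, and suppose that

$$\frac{\mu v_k(\mu)^2}{Lr_k^2}+2\Gamma\delta\le w_k-w_{k+1}.\tag{12}$$

Then $\tilde h_\mu$ and $\kappa\mu+\operatorname{env}_\mu P_\mu^k$ have the same value and gradient at $x$.

(c) If, in addition, $\|x\|\le B$, then $Q=\max\{P_\mu^{k-1},v_k(\mu)\}$ satisfies

$$\|\nabla\tilde h_\mu(x)-\nabla\operatorname{env}_\mu Q(x)\|^2\le\frac{w_k^2}{r_k^2}+\frac{2\Gamma L\delta}\mu.$$

*Proof.* (a) Every piece satisfies $\pi_{l,\mu}(u)\le w_1+\Gamma\|u\|$. This bound is at most the radial term when $\|u\|\ge B-\vartheta\Gamma\bar\mu/L$. If $\|x\|>B$, the proximal point of the radial term lies in this region. By (O), all the envelopes $\operatorname{env}_\mu P_\mu^l$ then agree at $x$, in value and gradient, with the envelope of the radial term. In this case also $h(x)\ge w_1$.

If $|x^{(i_M)}|\le\delta$, then $h(x)\ge w_M(1-2\delta/r_M)\ge w_M-2\Gamma\delta$.

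(b) The case $\|x\|>B$ was just treated, so let $\|x\|\le B$. Write $v_l=v_l(\mu)$, and let $u$ be the proximal point of $P_\mu^k$.

For $l>k$ we have $|u^{(i_l)}|\le\delta$. Otherwise, replacing this coordinate by $x^{(i_l)}$ would lower the quadratic term in (4) without raising $P_\mu^k$. Hence $s_l(u)\le1$ and $\pi_{l,\mu}(u)\le v_l\le v_{k+1}$.

Next, $u^{(i_k)}\le\delta+\mu v_k/(Lr_k)$. Suppose otherwise, so that $u^{(i_k)}>0$ and $s_k(u)<1$. A small decrease of $u^{(i_k)}$ then lowers $\|u\|$ and raises $\pi_{k,\mu}$ at rate at most $v_k/r_k$. It lowers the quadratic term at rate $\frac L\mu(u^{(i_k)}-x^{(i_k)})>v_k/r_k$, which contradicts optimality. Consequently,

$$P_\mu^k(u)\ge v_ks_k(u)\ge v_k-2\Gamma\delta-\frac{\mu v_k^2}{Lr_k^2}.\tag{13}$$

By (12), the right side is at least $w_{k+1}-K\mu$. Since $P_\mu^k\ge0$, we get $P_\mu^k(u)\ge v_{k+1}$. Thus $P_\mu^M(u)=P_\mu^k(u)$, and (O) applies.

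(c) Let $u'$ be the proximal point of $Q$. As above, its $i_k$-th coordinate has absolute value at most $\delta$, so $P_\mu^k(u')\le Q(u')$. Add the strong convexity inequalities of the two proximal problems and use (13):

$$\frac L\mu\|u-u'\|^2\le P_\mu^k(u')-Q(u')+Q(u)-P_\mu^k(u)\le2\Gamma\delta+\frac{\mu v_k^2}{Lr_k^2}.$$

The two gradients differ by $\frac L\mu(u'-u)$, which proves the claim. ∎

**Lemma 5.** Fix the oracle's randomness and integers $1=j_1\le\dots\le j_{N+1}\le M$. Suppose that, for each $t$, the answers of iteration $t$ at $j_t$-blind points agree with a function of the query and $(i_l)_{l<j_{t+1}}$. If $I$ is uniformly random, then the output of any method is $M$-blind with probability at least

$$1-\frac{(N+1)MB^2}{\delta^2(n-M)}.$$

*Proof.* Run the method with these functions in place of the oracle, and call its output $x_{N+1}$. In this run, $x_t$ depends only on the seed and $(i_l)_{l<j_t}$. Given these, each remaining $i_l$ is uniform on at least $n-M$ coordinates.

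A point of norm at most $B$ has at most $B^2/\delta^2$ coordinates exceeding $\delta$ in absolute value. By a union bound, with the stated probability every $x_t$, $t\le N+1$, is $j_t$-blind. On this event the modified run and the true run coincide, by induction on $t$. ∎

In each application we average over $I$ to obtain a fixed instance. We then let $n\to\infty$, and afterwards $\delta\to0$.

**Proposition 2.** Let $M\ge2$ and $\Gamma>0$, suppose that $\Lambda:=C_0^2\kappa L-3\Gamma^2>0$, and put

$$W(M,\Gamma)=R\Big(\frac M{\Gamma^2}+\frac{M^2}\Lambda\Big)^{-1/2}.$$

(a) $\mathcal E(N,m)\ge W(N+1,\Gamma)$.

(b) If $\Gamma<\sigma$, then $\mathcal E(N,m)\ge\Pr(Z<M)\,W(M,\Gamma)$, where $Z$ is binomial with $N$ trials and success probability $1-(1-\Gamma^2/\sigma^2)^m$.

*Proof.* Take $1<\vartheta^2\le32/27$ and $K=2\kappa-\vartheta^2\Gamma^2/(2L)$, so that $\frac{27}8KL\ge\Lambda+\Gamma^2$. Set

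$$r_k=r=\frac R{\sqrt M},\qquad w_k=r\Big(\frac1{\Gamma^2}+\frac{k-1}\Lambda\Big)^{-1/2}.\tag{14}$$

Then (9) holds and $w_M\ge W(M,\Gamma)$. With $y=w_k^2/(r^2\Lambda)\le\Gamma^2/\Lambda$, we have

$$w_k-w_{k+1}=w_k\big(1-(1+y)^{-1/2}\big)>\frac{w_ky}{2(1+y)}\ge\frac{w_k^3}{2r^2(\Lambda+\Gamma^2)}\ge\frac{4w_k^3}{27KLr^2}.$$

By (11), condition (12) holds for all $k<M$ and all $\mu$ once $\delta$ is small.

For (a), let the oracle return exact gradients. Apply Lemmas 4 and 5 with $M=N+1$ and $j_t=t$.

For (b), take $\vartheta$ so close to $1$ that $p=\vartheta^2\Gamma^2/\sigma^2<1$. The oracle returns $\xi\nabla\tilde h_\mu(x)/p$, where $\xi$ is Bernoulli with mean $p$. It satisfies Assumption 1 by Lemma 3.

Condition on all the $\xi$'s. Put $j_{t+1}=j_t+1$ if some $\xi$ of iteration $t$ equals $1$, and $j_{t+1}=j_t$ otherwise. Lemma 5 applies whenever fewer than $M$ increases occur. Their number is binomial with $N$ trials and success probability $1-(1-p)^m$. Letting $\vartheta\downarrow1$ proves (b). ∎

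**Remark 1.** Part (a) remains true if the oracle also returns exact values of $\tilde h_\mu$, and if the $m$ calls of an iteration are made at $m$ different pairs $(x,\mu)$ chosen at its start. The union bound in Lemma 5 only gains a factor $m$. The oracle in (b) comes from the convex sample functions $H(x,\xi)=\xi h(x)/p$, so the objective has the expectation form considered in [1].

**Proposition 3.** Let $0<K<2\kappa$ and $w_1>\dots>w_{N+1}>0$. If

$$\sum_{k=1}^N\frac{\mu_k[w_k-K\mu_k]_+^2}{w_k-w_{k+1}}+\frac2{2\kappa-K}\sum_{k=1}^{N+1}w_k^2\le LR^2,\tag{15}$$

then $\mathcal E(N,m;\boldsymbol\mu)\ge w_{N+1}$.

*Proof.* Take $M=N+1$, $\vartheta=2$, $\Gamma^2=L(2\kappa-K)/2$, $r_M=w_M/\Gamma$, and

$$r_k^2=\frac{w_k^2}{\Gamma^2}+\frac{\mu_kv_k(\mu_k)^2}{L(w_k-w_{k+1})}\qquad(k\le N).$$

Then (9) holds. For small $\delta$, condition (12) holds for each $k\le N$ at $\mu=\mu_k$. Use exact gradients and apply Lemmas 4 and 5 with $j_t=t$. ∎

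## 5 Optimal constants

### 5.1 Iteration complexity and batch sizes

Define

$$\mu_k^*=\frac R4\sqrt{\frac{3L}{\kappa Nk}},\qquad k=1,\dots,N.$$

**Theorem 1.**

(a) For all $N,m\ge1$,

$$\mathcal E(N,m)\ge\frac{C_0R\sqrt{\kappa L}}{N+1+\sqrt{3(N+1)}}.$$

(b) If $L_f=\sigma=0$ and $\mu_1^*\le\bar\mu$, then Algorithm 1 with $\mu_k=\mu_k^*$ and $b_k=R^2k/(6\kappa LN)$ satisfies

$$\psi(y_N)-\psi^*\le\frac{C_0R\sqrt{\kappa L}}N.$$

(c) For any $L_f$ and $\sigma$, if $\sigma^2N/m\to0$, then $N\mathcal E(N,m)\to C_0R\sqrt{\kappa L}$.

*Proof.* The choice $3\Gamma^2=C_0^2\kappa L\sqrt{3M}/(M+\sqrt{3M})$ gives

$$W(M,\Gamma)=\frac{C_0R\sqrt{\kappa L}}{M+\sqrt{3M}}.\tag{16}$$

Part (a) follows from Proposition 2(a). Part (b) is Corollary 1 with $j=N$ and $\rho=1$.

For (c), Corollary 1 with $j=N$ gives $\limsup N\mathcal E(N,m)\le C_0R\sqrt{\kappa L}/\rho$. Let $\rho\uparrow1$ and use (a). ∎

**Theorem 2.** Let $\sigma>0$.

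(a) $N\mathcal E(N,m)\to C_0R\sqrt{\kappa L}$ if and only if $m/N\to\infty$.

(b) We always have $\liminf\sqrt{mN}\,\mathcal E(N,m)\ge\sigma R$. Moreover, $\sqrt{mN}\,\mathcal E(N,m)\to\sigma R$ if and only if $m/N\to0$.

*Proof.* (a) Sufficiency is Theorem 1(c). For necessity, pass to a subsequence on which $m/N$ is bounded. We construct an oracle that wastes a fixed fraction of the iterations.

Put $p=5C_0^2\kappa L/(\sigma^2N)$. There is $p_0\in(0,1)$ with $(1-p)^m\ge p_0$ for all large $N$. Let $M=\lceil(1-p_0/7)N\rceil$, and take the instance (14) with $\Gamma$ as in (16).

Replace $\tilde h_\mu$ by $\tilde h_{\max\{\mu,\sqrt\delta\}}$, and $h$ by $\tilde h_{\sqrt\delta}$. This preserves Definition 1 and the minimizer in Lemma 3, and it lowers errors by at most $2\kappa\sqrt\delta$. We may therefore assume that every query has $\mu\ge\sqrt\delta$.

For $\|x\|\le B$, let $k(x)\in\{1,\dots,M+1\}$ be the least $k$ such that $x$ is $k$-blind. Write $g=\nabla\tilde h_\mu(x)$. If $\|x\|\le B$ and $M/2+1\le k(x)<M$, the oracle returns

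$$g'+\frac\xi p(g-g').$$

Here $\xi$ is Bernoulli with mean $p$, and $g'=\nabla\operatorname{env}_\mu Q(x)$ is as in Lemma 4(c) with $k=k(x)$. At all other points the oracle returns $g$.

This oracle is unbiased. By Lemma 4(c) and (14), for small $\delta$,

$$\|g-g'\|^2\le\frac{2\Lambda}M+2\Gamma L\sqrt\delta\le p\sigma^2,$$

so Assumption 1 holds.

Condition on the $\xi$'s. Put $j_{t+1}=j_t$ if $M/2+1\le j_t<M$ and all the $\xi$'s of iteration $t$ vanish, and call this a stall. Otherwise put $j_{t+1}=j_t+1$.

At a $j_t$-blind point with $\|x\|\le B$, the number $k(x)\le j_t$ is determined by $x$ and $(i_l)_{l<j_t}$. The vector $g$ involves only $(i_l)_{l\le k(x)}$, and $g'$ involves only $(i_l)_{l<k(x)}$. Together with Lemma 4(a), this shows that Lemma 5 applies whenever $j_{N+1}\le M$.

For $M/2+1\le t<M$ we have $M/2+1\le j_t<M$. These iterations therefore stall independently, each with probability at least $p_0$. With probability tending to $1$, the number of stalls is at least $p_0M/3\ge N+1-M$, and then $j_{N+1}\le M$. By (16), along the subsequence,

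$$\liminf N\mathcal E(N,m)\ge\frac{C_0R\sqrt{\kappa L}}{1-p_0/7}>C_0R\sqrt{\kappa L}.$$

(b) Fix $\varepsilon\in(0,1)$ and $M$. Apply Proposition 2(b) with $\Gamma^2=(1-\varepsilon)\sigma^2M/(mN)$. Then $\operatorname{Var}Z\le EZ\le(1-\varepsilon)M$, so $\Pr(Z\ge M)\le1/(\varepsilon^2M)$. Also $\sqrt{mN}\,W(M,\Gamma)\to\sqrt{1-\varepsilon}\,\sigma R$. Letting $M\to\infty$ and then $\varepsilon\to0$ proves the first claim.

If $m/N\to0$, Corollary 1 with $j=\lceil\rho N\rceil$ gives

$$\limsup\sqrt{mN}\,\mathcal E(N,m)\le\frac{\sigma R}{(1-\rho/3)\sqrt{1-\rho}}.$$

Letting $\rho\downarrow0$ proves sufficiency.

For necessity, pass to a subsequence with $m/N\to\beta\in(0,\infty]$. If $\beta=\infty$, then $\sqrt{mN}\,\mathcal E(N,m)\to\infty$ by Theorem 1(a).

If $\beta<\infty$, fix a small $\lambda>0$ and put $\nu=1-e^{-\lambda}+\lambda^3$. Apply Proposition 2(b) with $\Gamma^2=\lambda\sigma^2/m$ and $M=\lceil\nu N\rceil$. Since $Z/N\to1-e^{-\lambda}$ in probability, $\Pr(Z<M)\to1$. Furthermore,

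$$\frac{\sigma^2R^2}{mN\,W(M,\Gamma)^2}\to\frac\nu\lambda+\frac{\sigma^2\nu^2}{\beta C_0^2\kappa L}=1-\frac\lambda2+O(\lambda^2)<1.$$

Hence $\liminf\sqrt{mN}\,\mathcal E(N,m)>\sigma R$ along the subsequence. ∎

The batch size in (2) satisfies $m/N\to0$, so Theorem 2(b) applies to it.

**Corollary 2.** If $\sigma>0$ and $m$ is given by (2), then

$$\mathcal E(N,m)=(2+o(1))\frac{R\sqrt{\kappa L\ln N}}N.$$

**Example 2.** With the parameters of [1], the AdaSMSAG method does not attain this order. Take $X=\mathbb R$, $y_0=0$, $f=0$ and $h=\tilde h_\mu=\varepsilon x^2/(2N)$, which is admissible for large $N$. Let the oracle add independent symmetric noise $\pm\sigma$, and put $s=\sigma/\sqrt m$.

The method of [1] uses $\beta_k=2(L_f+L/\mu_k)$ and a constant $\theta>0$ independent of $N$. In terms of its mini-batch gradients $G_i$, its iterates are

$$z_k=-\frac1\theta\sum_{i\le k}G_i,\qquad y_k=-\frac1k\sum_{i\le k}\Big(\frac{k-i}\theta+\frac i{\beta_i}\Big)G_i,$$

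and $x_k$ is a convex combination of $y_{k-1}$ and $z_{k-1}$. All coefficients of the $G_i$ are bounded in absolute value by $C=1/\theta+c\mu_0/(2L)$.

Write $\|\cdot\|_2$ for the root mean square. Then $\|x_k\|_2\le Cs\sqrt N+C\varepsilon\max_i\|x_i\|_2$, so $\max_k\|x_k\|_2\le2Cs\sqrt N$ when $C\varepsilon\le1/2$. For large $N$, the noise part of $y_N$ has norm at least $s\sqrt N/(2\theta)$. Therefore

$$\|y_N\|_2\ge\Big(\frac1{2\theta}-2C^2\varepsilon\Big)s\sqrt N.$$

For a small fixed $\varepsilon$, the expected error is at least a constant times $s^2$, which has order $\ln N/N$ under (2).

### 5.2 Updating rules for the smoothing parameter

Define

$$\varphi(t)=t[1-t]_+^2,\qquad\chi(q)=\frac1q-q+2\ln q.$$

On $[0,\infty)$, the function $\varphi$ has its unique maximum $4/27$ at $t=1/3$. Since $\chi'(q)=-(1-1/q)^2$, the function $\chi$ decreases from $\infty$ to $0$ on $(0,1]$. Direct integration gives

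$$\int_0^1\varphi(q/\sqrt t)\,dt=2q^2\chi(q)\qquad(0<q\le1),\tag{17}$$

and the integral vanishes for $q\ge1$. Put

$$C_1=\Big(\max_{0<q<1}2q^2\chi(q)\Big)^{-1/2}\approx2.811.$$

By (17), the maximum is less than $4/27$. The value at $q=1/5$ exceeds $1/8$. Hence $C_0<C_1<2\sqrt2$.

**Lemma 6.** Let $\ell>0$, let $\boldsymbol\mu$ possibly depend on $N$, and put

$$J_N(\ell)=\frac1N\sum_{k=1}^N\varphi\Big(\frac{\mu_k\sqrt{Nk}}\ell\Big).$$

If $\limsup4\kappa\ell^2J_N(\ell)\le LR^2$ along a sequence of $N$, then $\liminf N\mathcal E(N,m;\boldsymbol\mu)\ge2\kappa\ell$ along that sequence.

*Proof.* Fix $K\in(0,2\kappa)$ and take $w_k=K\ell/\sqrt{Nk}$. Then $w_k-w_{k+1}\ge w_k/(2k+2)$. The $k$-th term of the first sum in (15) is therefore at most

$$\frac{2K\ell^2}N\Big(1+\frac1k\Big)\varphi\Big(\frac{\mu_k\sqrt{Nk}}\ell\Big).$$

Hence the left side of (15) is at most $2K\ell^2J_N(\ell)+O(\ln N/N)$, which is eventually below $LR^2$. Since $Nw_{N+1}\to K\ell$, the claim follows from Proposition 3 on letting $K\uparrow2\kappa$. ∎

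**Theorem 3.** Suppose that $\sigma^2N/m\to0$.

(a) Let $\mu_k=\omega/(k+c)$, where $\omega=c\mu_0$ with fixed $c>0$ and $\mu_0\in(0,\bar\mu]$. Let $q\in(0,1)$ solve $8\kappa\omega^2\chi(q)=LR^2$. Then

$$N\mathcal E(N,m;\boldsymbol\mu)\to\frac{2\kappa\omega}q=\frac{R\sqrt{\kappa L}}{\sqrt{2q^2\chi(q)}}.$$

(b) Every sequence $\boldsymbol\mu$ that does not depend on $N$, monotone or not, satisfies

$$\limsup N\mathcal E(N,m;\boldsymbol\mu)\ge C_1R\sqrt{\kappa L}.$$

The rule in (a) attains equality for a suitable $\omega\approx0.275R\sqrt{L/\kappa}$.

(c) For constant sequences,

$$N\inf_{\mu\in(0,\bar\mu]}\mathcal E(N,m;(\mu,\dots,\mu))\to2\sqrt2\,R\sqrt{\kappa L}.$$

(d) Suppose that sequences $\boldsymbol\mu^N$ satisfy $N\mathcal E(N,m;\boldsymbol\mu^N)\to C_0R\sqrt{\kappa L}$. Then, for every $\varepsilon>0$, we have $|\mu_k^N/\mu_k^*-1|\le\varepsilon$ for all but $o(N)$ indices $k\le N$.

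*Proof.* (a) With $\ell=\omega/q$, formula (17) gives $J_N(\ell)\to2q^2\chi(q)$. Lemma 6 yields the lower bound.

For the upper bound, ignore the first $j=\lfloor q^2N\rfloor$ iterations and run Algorithm 1 on the indices $j+1,\dots,N$. Fix $\rho\in(0,1)$ and use

$$\eta_k=\frac{\rho^2\mu_k}L,\qquad\tau_k=\sum_{i=j+1}^k\sqrt{\eta_i/2},\qquad b_k=\eta_k\tau_k^2.\tag{18}$$

Since $\eta_k$ is nonincreasing,

$$\tau_k^2-\tau_{k-1}^2=\sqrt{\eta_k/2}\,(\tau_{k-1}+\tau_k)\le a_k\le\sqrt{2\eta_{k-1}}\,\tau_k.$$

Thus $A_k\ge\tau_k^2$, and (6) holds for large $N$. Uniformly in $j<k\le N$,

$$\tau_k/\sqrt N=\rho\sqrt{2\omega/L}\,\big(\sqrt{k/N}-q\big)+o(1).$$

It follows that $\sum b_k=O(N)$, that $\liminf A_N/N\ge2\rho^2\omega(1-q)^2/L$, and that

$$\limsup\sum_ka_k\mu_k\le\frac{2\rho^2\omega^2}L\int_{q^2}^1\frac{1-q/\sqrt t}t\,dt=\frac{4\rho^2\omega^2}L(q-1-\ln q).$$

Insert these estimates in (7) and let $\rho\uparrow1$. We obtain

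$$\limsup N\mathcal E(N,m;\boldsymbol\mu)\le\frac{LR^2+16\kappa\omega^2(q-1-\ln q)}{4\omega(1-q)^2}=\frac{2\kappa\omega}q.$$

(b) We average over horizons. Put $\ell=\frac12C_1R\sqrt{L/\kappa}$ and $q_k=k\mu_k/\ell$.

Because $\varphi$ is unimodal and bounded by $4/27$, the function $y\mapsto y^{-2}\varphi(q_k\sqrt{y/k})$ has total variation at most $k^{-2}$ on $[k,\infty)$. Compare its sum with its integral, substitute $t=k/y$, and use (17):

$$\sum_{N\ge k}\frac{\varphi(q_k\sqrt{N/k})}{N^2}\le\frac1k\int_0^1\varphi(q_k/\sqrt t)\,dt+\frac1{k^2}\le\frac1{C_1^2k}+\frac1{k^2}.$$

Summing over $k\le T$ gives

$$\sum_{N\le T}\frac{J_N(\ell)}N\le\frac1{C_1^2}\sum_{N\le T}\frac1N+2.$$

The harmonic series diverges, so $\liminf J_N(\ell)\le C_1^{-2}$. Lemma 6, applied along a subsequence, proves the lower bound.

For equality, let $q\approx0.195$ maximize $q^2\chi(q)$. Take $\omega=q\ell$ in (a), with $c$ large enough that $\mu_0=\omega/c\le\bar\mu$.

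(c) Write $\mu=\omega/N$. For fixed $\omega$, use (18) with $j=0$. Then $A_k\ge\tau_k^2$ as before, so $A_N\ge\rho^2\omega N/(2L)$, and $\sum b_k=O(N)$. By (7), $N$ times the error is at most

$$\frac{LR^2}{\rho^2\omega}+2\kappa\omega+o(1).$$

Choosing $\omega=R\sqrt{L/(2\kappa)}$ and letting $\rho\uparrow1$ gives the upper bound.

For the lower bound, let $\omega$ be arbitrary. Fix $K\in(0,2\kappa)$ and $0<e<2R\sqrt{KL}$, and distinguish two cases.

- If $K\omega\ge e$, take $w_k=e/(N+k/N)$. The first sum in (15) is zero.
- If $K\omega<e$, take $w_k=K\mu+(e-K\omega)/(k+\sqrt N)$. The first sum is at most $\omega(e-K\omega)(1+N^{-1/2})\le\frac{e^2}{4K}(1+N^{-1/2})$.

In both cases $\sum w_k^2\to0$ and $Nw_{N+1}\to e$, uniformly in $\omega$. Since $e^2/(4K)<LR^2$, Proposition 3 applies for large $N$. Let $e\uparrow2R\sqrt{KL}$ and then $K\uparrow2\kappa$.

(d) Put $\ell_0=\frac12C_0R\sqrt{L/\kappa}$. Then $4\kappa\ell_0^2\cdot\frac4{27}=LR^2$ and $\mu_k^*\sqrt{Nk}=\ell_0/3$. Since $|t\varphi'(t)|\le1$, each $J_N(\ell)$ is $1$-Lipschitz in $\ln\ell$.

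If $\liminf J_N(\ell_0)<4/27$, Lemma 6 would apply along a subsequence with some $\ell>\ell_0$. This contradicts the hypothesis, because $2\kappa\ell_0=C_0R\sqrt{\kappa L}$. Hence $J_N(\ell_0)\to4/27$. Outside any neighborhood of $1/3$, the function $\varphi$ is bounded away from $4/27$, and the claim follows. ∎

## 6 Conclusion

For smoothing functions available on the whole space, in unrestricted dimension and with $R$ known, we have determined the asymptotic minimax error when $m/N$ tends to infinity, and also when it tends to zero and $\sigma>0$. The order $\ln N/N$ in [1] is tight for the AdaSMSAG method with its stated parameters. The best possible error at the same batch size is $(2+o(1))R\sqrt{\kappa L\ln N}/N$. Larger batches reduce it to $(\frac{3\sqrt3}2+o(1))R\sqrt{\kappa L}/N$, and no rule for choosing the smoothing parameter can go below this.

Two constants remain open: the one for $m$ proportional to $N$, and the one for smoothing functions available only on $X$. The lower bounds concern the whole class of Definition 1, so they do not exclude better results for smoothing functions with additional structure.

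## References

[1] R. Wang, C. Zhang. Adaptive smoothing mini-batch stochastic accelerated gradient method for nonsmooth convex stochastic composite optimization. arXiv:2112.03716 (2021).

[2] Yu. Nesterov. Smooth minimization of non-smooth functions. Math. Program. 103 (2005).

[3] A. Beck, M. Teboulle. Smoothing and first order methods: a unified framework. SIAM J. Optim. 22 (2012).

[4] R. I. Boţ, C. Hendrich. A variable smoothing algorithm for solving convex optimization problems. TOP 23 (2015).

[5] Q. Tran-Dinh. Adaptive smoothing algorithms for nonsmooth composite convex minimization. Comput. Optim. Appl. 66 (2017).

[6] W. Bian, X. Chen. A smoothing proximal gradient algorithm for nonsmooth convex regression with cardinality penalty. SIAM J. Numer. Anal. 58 (2020).

[7] F. Wu, W. Bian. Smoothing accelerated proximal gradient method with fast convergence rate for nonsmooth convex optimization beyond differentiability. J. Optim. Theory Appl. 197 (2023).

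[8] A. Jalilzadeh, U. V. Shanbhag, J. Blanchet, P. W. Glynn. Smoothed variable sample-size accelerated proximal methods for nonsmooth stochastic convex programs. Stoch. Syst. 12 (2022).

[9] R. Wang, C. Zhang. Stochastic smoothing accelerated gradient method for general constrained nonsmooth convex composite optimization. arXiv:2308.01252.

[10] A. Nemirovski, D. Yudin. Problem Complexity and Method Efficiency in Optimization. Wiley (1983).

[11] A. Nemirovski. Information-based complexity of linear operator equations. J. Complexity 8 (1992).

[12] Y. Ouyang, Y. Xu. Lower complexity bounds of first-order methods for convex-concave bilinear saddle-point problems. Math. Program. 185 (2021).

[13] D. Kim, J. A. Fessler. Optimized first-order methods for smooth convex minimization. Math. Program. 159 (2016).

[14] Y. Drori. The exact information-based complexity of smooth convex minimization. J. Complexity 39 (2017).

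[15] U. Jang, S. Das Gupta, E. K. Ryu. Computer-assisted design of accelerated composite optimization methods: OptISTA. arXiv:2305.15704.

[16] A. Zoll, B. Grimmer. Inexactly smooth performance estimation and new optimized gradient methods. arXiv:2606.01505.

[17] L. Condat, P. Richtárik. Exact last-iterate bounds and optimal stepsizes for proximal stochastic gradient descent. arXiv:2611.32428.

[18] B. Grimmer, Q. Shen. Exact theory and optimal stepsizes for stochastic gradient descent in smooth convex minimization. arXiv:2610.42048.

[19] M. Zamani, F. Glineur. Exact convergence rate of the last iterate in subgradient methods. arXiv:2307.11134.

[20] C. Guzmán, A. Nemirovski. On lower complexity bounds for large-scale smooth convex optimization. J. Complexity 31 (2015).

[21] B. Woodworth, N. Srebro. Tight complexity bounds for optimizing composite objectives. NeurIPS (2016).

[22] J. Diakonikolas, C. Guzmán. Lower bounds for parallel and randomized convex optimization. J. Mach. Learn. Res. 21 (2020).

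[23] Y. Arjevani, Y. Carmon, J. C. Duchi, D. J. Foster, N. Srebro, B. Woodworth. Lower bounds for non-convex stochastic optimization. Math. Program. 199 (2023).

[24] B. Woodworth, B. Bullins, O. Shamir, N. Srebro. The min-max complexity of distributed stochastic convex optimization with intermittent communication. COLT (2021).

[25] A. Beck. First-Order Methods in Optimization. SIAM (2017).
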